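# De-biased Granger Causal Inference with Long Lags: Asymptotic Normality up to the Optimal Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a vector autoregression with $d$ series, maximal lag $p$ and $n$ usable observations. Existing confidence intervals for Granger causal effects require the tested equation to have $o(\sqrt n/\log(pd))$ nonzero coefficients. We show that a cause acting through $q$ consecutive lags, of unknown delay and duration, need only count as $\sqrt q$ coefficients. Our estimator is asymptotically normal under this weaker condition, needs no sparse precision matrix, and allows both the maximal lag and the number of nonzero coefficients to be nearly linear in $n$. We prove that the condition is exactly necessary for cumulative effects, and necessary up to a square root of a logarithm for single coefficients. We also prove that the original de-biased Lasso Granger test can reject a true null hypothesis with probability tending to one.

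## 1 Introduction

Scientists who record many time series often want to know which series drive which others, and can rarely run an experiment to find out. Granger (1969) made the question statistical: one series causes another if its past improves the forecast of the other, given the past of everything else. In a vector autoregression (VAR), this is a statement about regression coefficients.

When coefficients outnumber observations, they must be estimated with a penalty, and the resulting bias must be removed before uncertainty can be reported. Chaudhry, Xu and Gu (2017), henceforth CXG, proposed a de-biased Lasso for this purpose. Their main result, Theorem 5.5, asserts asymptotic normality when the number $s_0$ of nonzero coefficients is of order $\sqrt n/\log(pd)$.

This condition is severe when effects are spread over time. With $k$ causes acting through $q$ lags each, it demands a sample size of at least $k^2q^2\log^2(pd)$. Even one cause with $\sqrt n$ lags is out of reach.

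We make three contributions. First, we construct an estimator that is asymptotically normal once
$$n\gg k^2q\log^2(pd),$$
so the required sample size is linear in the duration of the effects. It adapts to unknown delays and durations, and it covers single coefficients, cumulative effects and frequency responses. Second, we prove that no estimator works under a weaker condition for all these targets. Third, we show that a new estimator is needed even in very sparse models, because feedback can make the CXG statistic diverge under the null.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes the estimator, Section 5 states the results and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

De-biasing was developed for independent data by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) showed that their sparsity condition is essentially necessary when the support is unstructured and the design covariance is unknown. Larger supports can be handled when the precision matrix is known or sparse (Javanmard and Montanari, 2018; Bellec and Zhang, 2023).

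For VARs, Zheng and Raskutti (2019) assume a fixed lag order, $s_0=o(\sqrt n/\log d)$ and equally sparse nodewise regressions. Deshpande et al. (2023) reach the same order of $s_0$ using predictable weights with an $\ell_1$ constraint. Adamek et al. (2023) treat more general dependence, and Uematsu and Yamagata (2025) treat multiple testing. Babii et al. (2024) group the lags of each series, but keep the group size fixed.

The closest results for growing groups concern independent data. With $k$ active groups of size $q$, Mitra and Zhang (2016) need $n\gg(kq+k\log d)^2$. The condition of Cai et al. (2022) is also quadratic in $s_0$. In our setting, moreover, the regressors depend on past errors and the rows stay dependent over $p$ time steps. The sample may contain only polylogarithmically many nearly independent stretches.

We borrow several ideas. Estimating a linear functional by thresholding its pieces follows Cai and Low (2004) and Collier et al. (2017), and we select thresholds by the method of Lepski (1990). Repeated bias correction is in the spirit of Robins et al. (2008). Approximating an inverse with fresh data at each step is the golfing scheme of Gross (2011), and our weights begin with stochastic proximal gradient steps (Duchi and Singer, 2009). The lower bounds adapt the weak-confounder argument of Cai and Guo (2017). Deshpande et al. (2023) observed numerically that offline de-biasing can fail. Our proof of failure uses the feedback bias that Mikusheva and Sølvsten (2025) identified for least squares.

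**Notation.** Put $n=T-p$ and $L=\log\max(n,pd)$, so $L=\log(pd)$ in the high-dimensional regime. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Z\|_{\mathcal L}=(\mathbb E|Z|^L)^{1/L}$. Coordinatewise soft thresholding at level $\lambda$ is denoted $\mathrm{soft}_\lambda(w)$. It is the shortest vector within $\ell_\infty$ distance $\lambda$ of $w$. The vector $b_I$ equals $b$ on $I$ and zero elsewhere.

## 3 Granger Causality and its Estimator

We observe $X_1,\dots,X_T\in\mathbb R^d$ from a centered stationary Gaussian VAR($p$), whose innovations are independent of the past. Fix a response series $y_t=X_{t,j}$, and let $x_t\in\mathbb R^{pd}$ collect $X_{t-1},\dots,X_{t-p}$. Then
$$y_t=x_t^\top\theta^*+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\sigma^2),\qquad \Sigma=\mathrm{Cov}(x_t).$$
A series is a Granger cause of $y$ if $\theta^*$ is nonzero on one of its lags.

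Our target is $\psi=u^\top\theta^*$, where $u$ is a *contrast*, meaning $\|u\|=1$ and $\|u\|_1\le\sqrt p$. Every unit vector supported on the lags of one series is a contrast. CXG consider $u=e_i$.

Let $\widehat\Sigma$ and $\widehat z$ be the averages of $x_tx_t^\top$ and $x_ty_t$, and let $\widehat\theta$ be the Lasso with penalty $\lambda$. The CXG estimator is
$$m^\top\widehat z+b^\top\widehat\theta,\qquad b=u-\widehat\Sigma m,\tag{3.1}$$
where $m$ minimizes $m^\top\widehat\Sigma m$ subject to $\|b\|_\infty\le\mu$. Its remainder $b^\top(\widehat\theta-\theta^*)$ is bounded by adding one error for each active lag. We will estimate the scalar $b^\top\theta^*$ directly, so that errors at neighboring lags can cancel.

## 4 Asymptotic Inference with Long Lags

Let $\kappa\ge2$ be the eigenvalue bound in Assumption 5.2 below. The user chooses $\delta\in(0,1/8]$ and an integer depth $H\ge1$. Set
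$$\rho=1-\kappa^{-2},\qquad J=\lceil\kappa^2\log n\rceil,\qquad K=\lceil\delta^{-2}\rceil,\qquad \eta=\delta/\kappa,$$
$$\mu=C_0\sqrt{\frac{L}{\delta^3n}},\qquad \tau=C_0\sqrt{\frac L{\delta n}},\qquad \bar s=\frac{c_0\sqrt\delta\,n^{1/2-1/(2H)}}{L}.$$
Here $C_0$ is large and $c_0$ is small, and both depend only on $\kappa$.

Divide the $n$ rows into blocks of consecutive times, discarding $p\lceil4\kappa^2L\rceil$ rows between adjacent blocks:

- $B'_1,\dots,B'_K$ have length $\lfloor\delta n/K\rfloor$.
- For $1\le\ell\le J$, both $B''_\ell$ and $B_\ell$ have length $N_\ell=\lceil\delta n(\ell^{-2}+J^{-1})/4\rceil$.
- The main block $B_0$ contains the remaining $N_0$ rows.

Averages carry the labels of their blocks, as in $\widehat\Sigma'_r$ and $\widehat z_\ell$.

To *split* a vector $w$ on a block, write
$$w-\widehat\Sigma w/\kappa=v+b,\tag{4.1}$$
where $v$ is the left side soft-thresholded at the smallest level that gives $\|v\|\le\rho\|w\|$.

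### 4.1 The Weights

Starting from $w_1=0$, compute
$$w_{r+1}=\mathrm{soft}_{\eta\mu}\big(w_r+\eta(u-\widehat\Sigma'_rw_r)\big),\qquad r=1,\dots,K.$$
Put $u_1=w_{K+1}/(\eta K)$. Let $u_{\ell+1}$ be the part $v$ obtained by splitting $u_\ell$ on $B''_\ell$. The weight vector is
$$m=\bar w+\frac1\kappa\sum_{\ell=1}^Ju_\ell,\qquad \bar w=\frac1K\sum_{r=1}^Kw_r.$$

### 4.2 Estimating the Bias

A *window* is a set of consecutive lags of one series. Pad the lags of each series with zero coordinates up to a power of two, and bisect repeatedly. This gives $d$ binary trees with at most $4pd$ *dyadic windows* in total.

Suppose that $F(w)$ estimates $w^\top\theta^*$ for each $w$, with $F(0)=0$. Given $b$ and $t>0$, work upward from the leaves. Let $g_I$ be the point of the interval
$$F(b_I)\pm t\|b\|_\infty\sqrt{|I|}$$
that is nearest to the sum of $g$ over the children of $I$. At a leaf, that sum is zero. Let $\mathcal M_t(F,b)$ be the sum of $g$ over the $d$ roots.

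To choose $t$ from the data, use the grid $\{2^r/n:r=0,1,\dots\}$. Let $\widehat t$ be the smallest grid point such that
$$|\mathcal M_{\widehat t}(F,b)-\mathcal M_t(F,b)|\le28\bar s\,t\|b\|_\infty\quad\text{for all larger grid points }t.$$
This is a finite search, since $\mathcal M_t=0$ for large $t$. Write $\overline{\mathcal M}=\mathcal M_{\widehat t}$.

We build $F$ by applying this correction recursively. Set $F_{\ell,h}=0$ if $\ell=J+1$ or $h=0$. Otherwise, split $w$ on $B_\ell$ as in (4.1), and define
$$F_{\ell,h}(w)=w^\top\widehat z_\ell/\kappa+F_{\ell+1,h}(v)+\overline{\mathcal M}(F_{\ell+1,h-1},b).\tag{4.2}$$
Finally, put $F=F_{1,H}$. One evaluation of $F$ invokes (4.2) at most $(5Jpd)^H$ times.

### 4.3 Confidence Intervals and Hypothesis Tests

Our estimator and its standard error are
$$\widehat\psi=m^\top\widehat z_0+\mathcal M_\tau(F,\,u-\widehat\Sigma_0m),\qquad \widehat{\mathrm{se}}^2=\widehat\sigma^2\,m^\top\widehat\Sigma_0m/N_0.\tag{4.3}$$
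Here $\widehat\sigma^2$ is the average of $(y_t-x_t^\top\check\theta)^2$ over $B_0$, with $\check\theta_i=F(e_i)\mathbf 1\{|F(e_i)|>\tau\}$.

The confidence interval is $\widehat\psi\pm\Phi^{-1}(1-\alpha/2)\,\widehat{\mathrm{se}}$. The p-value for $\psi=0$ is $2\Phi(-|\widehat\psi|/\widehat{\mathrm{se}})$.

## 5 Main Theory

We begin with the quantity that replaces $s_0$.

**Definition 5.1.** The *window sparsity* of $\theta^*$ is
$$s_*=\min\Big\{\sum_r\sqrt{|I_r|}:\ \text{the windows }I_r\text{ cover the support of }\theta^*\Big\}.$$

We always have $s_*\le s_0\le\sqrt p\,s_*$. If $k$ causes each act through $q$ consecutive lags, then $s_0=kq$ and $s_*=k\sqrt q$.

**Assumption 5.2.** The covariance matrix of $2p$ consecutive observations has eigenvalues in $[1/\kappa,\kappa]$, for a fixed $\kappa\ge2$.

This is the eigenvalue assumption of CXG with $2p$ lags in place of $p$. It holds whenever the spectral density is bounded above and below. For fixed $p$, it adds only that the innovation covariance is bounded below. Some such addition is unavoidable: two series that are constant in time can satisfy the CXG assumptions with $p=1$, yet their effects cannot be separated. We assume no sparsity of $\Sigma^{-1}$ or of the other equations.

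Limits below hold along every sequence of models and contrasts, and hence uniformly. The parameters $\delta$ and $H$ may depend on $n$.

**Theorem 5.3.** *Suppose Assumption 5.2 holds and*
$$pL\log n=o(\delta^3n),\qquad s_*L=o\big(\delta^2n^{1/2-1/(2H)}\big).\tag{5.1}$$
*Then, for every contrast $u$,*
$$\frac{\widehat\psi-u^\top\theta^*}{\widehat{\mathrm{se}}}\xrightarrow{D}N(0,1),\qquad n\,\widehat{\mathrm{se}}^2\le\big(1+C\delta+o_P(1)\big)\,\sigma^2u^\top\Sigma^{-1}u,$$
*where $C$ depends only on $\kappa$. In particular, for fixed $\delta$ and $H=\lceil\log n\rceil$, it suffices that $pL\log n=o(n)$ and*
$$s_*=o(\sqrt n/L).\tag{5.2}$$

For example, suppose $d$ is polynomial in $n$ and the number of causes is bounded. Then $p$ and $s_0$ may be of any order $o(n/\log^2n)$, compared with the earlier limit of $\sqrt n/\log n$ for $s_0$.

The quantity $\sigma^2u^\top\Sigma^{-1}u$ is the asymptotic variance of least squares in the classical regime, and letting $\delta\to0$ slowly removes the factor $1+C\delta$. The cost is quasi-polynomial for $H=\lceil\log n\rceil$. If $s_*L\le n^{1/2-\gamma}$ for a fixed $\gamma>0$, a fixed $H$ suffices and the cost is polynomial.

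**Corollary 5.4.** *Under the conditions of Theorem 5.3, the interval of Section 4.3 has coverage tending to $1-\alpha$. When $\psi=0$, the p-value is asymptotically uniform.*

Granger non-causality concerns all lags at once, so we also give a simultaneous statement.

**Corollary 5.5.** *Under the same conditions, fix $\alpha,\epsilon\in(0,1)$ and a set $\mathcal U$ of at most $2pd$ contrasts. With probability at least $1-\alpha-o(1)$,*
$$|\widehat\psi_u-u^\top\theta^*|\le(1+\epsilon)\sqrt{2\log(2|\mathcal U|/\alpha)}\ \widehat{\mathrm{se}}_u\quad\text{for all }u\in\mathcal U.$$

One may take $\mathcal U$ to contain every lag and every real Fourier basis vector of every series. Declaring a series causal when one of its intervals excludes zero then controls the familywise error rate.

We turn to optimality. Let the response be series 2. Let $\mathcal P(k,q)$ contain the models that satisfy Assumption 5.2 with $\kappa=2$ and whose $\theta^*$ is supported on the first $q$ lags of at most $k$ series. On this class $s_*\le k\sqrt q$. Write $\theta^*_{1,\ell}$ for the coefficient of lag $\ell$ of series 1.

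**Theorem 5.6.** *Let $k\ge3$, $2\le q\le p$, $pL=o(n)$, and $d\ge\max(k^{2+\gamma},n^\gamma)$ for a fixed $\gamma>0$. Consider either of these targets:*

*(a) the cumulative effect $\psi=q^{-1/2}\sum_{\ell\le q}\theta^*_{1,\ell}$, with $R_n=k\sqrt q\,L/\sqrt n$;*

*(b) the coefficient $\psi=\theta^*_{1,1}$, with $R_n=k\sqrt{qL}/\sqrt n$.*

*If $R_n\not\to0$, no estimator with a positive standard error of order $O_P(n^{-1/2})$ has an asymptotically standard normal studentized error uniformly over $\mathcal P(k,q)$. If $R_n\to\infty$, no estimator is uniformly $\sqrt n$-consistent.*

Thus (5.2) is exactly necessary for the conclusion of Theorem 5.3, for every number and duration of causes in this range. For a single coefficient it can be improved by at most a factor $\sqrt L$.

Finally, estimator (3.1) cannot be retained. The next result shows that Theorem 5.5 of CXG, with its sparsity condition read as an upper bound, is false without further assumptions.

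**Proposition 5.7.** *There are VAR(1) models satisfying Assumption 5.2, with $d=n^2$ and $\theta^*=0$, for which the following holds. Let $\mu=C'\sqrt{L/n}$ for any constant $C'\ge2$, and let $\lambda\ge C\sqrt{L/n}$ with $C$ large enough. Then the standardized estimator (3.1) of the effect of series 1 on series 2 tends to $-\infty$ in probability.*

## 6 Conclusion

A cause lasting $q$ lags makes inference only as hard as $\sqrt q$ isolated coefficients. This extends normal inference from about $\sqrt n$ nonzero coefficients to nearly $n$, and the resulting condition is sharp for cumulative effects. The gain in sparsity requires growing lags. We have not studied finite-sample performance or revisited the false discovery rate theorem of CXG. Two questions remain open: the factor $\sqrt L$ for single coefficients, and whether the edge of (5.2) can be reached in polynomial time.

## A Proof of Theorem 5.3 and its Corollaries

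Throughout, $n$ is large and $C$ depends only on $\kappa$. By (5.1), we have $s_*\le\bar s$, every block has at least $pL$ rows, and the gaps contain $o(\delta n)$ rows. Each of the three auxiliary families contains at most $\delta n$ rows, so $N_0\ge(1-4\delta)n$. With $\nu=\sqrt{L/(\delta n)}$,
$$\sqrt{L/N_\ell}\le2\nu\min(\ell,\sqrt J),\qquad 1\le\ell\le J.\tag{A.1}$$
On any block, let $\xi=\widehat z-\widehat\Sigma\theta^*$, the average of $x_t\varepsilon_t$.

### A.1 Dependence and Concentration

**Lemma A.1.** *We have $\|\theta^*\|\le\kappa$, $\sigma^2\in[1/\kappa,\kappa]$, and $\|\mathrm{Cov}(x_{t+r},x_t)\|\le\kappa\rho^{\lfloor r/p\rfloor/2}$ for $r\ge0$. The joint law of the blocks is within total variation $1/n$ of the product of their laws.*

*Proof.* The first two claims follow from $\theta^{*\top}\Sigma\theta^*+\sigma^2=\mathrm{Var}(y_t)\le\kappa$ and the fact that Schur complements inherit lower eigenvalue bounds.

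The process $x_t$ is a Gaussian Markov chain. Let $A$ be its transition matrix and put $G=\Sigma^{-1/2}A\Sigma^{1/2}$. Stationarity gives $\|G\|\le1$. Assumption 5.2 gives
$$\Sigma-A^p\Sigma (A^p)^\top=\mathrm{Cov}(x_{t+p}\mid x_t)\succeq\kappa^{-1}\mathbf I\succeq\kappa^{-2}\Sigma.$$
Hence $\|G^p\|^2\le\rho$. The covariance bound follows because $\mathrm{Cov}(x_{t+r},x_t)=\Sigma^{1/2}G^r\Sigma^{1/2}$.

For the gap length $r$ we have $\|G^r\|^2\le e^{-4L}$. Note that $y_t$ is a coordinate of $x_{t+1}$. By the Markov property, the mutual information between a block and all earlier blocks is at most that between $x_t$ and $x_{t+r}$, namely
$$-\tfrac12\log\det(\mathbf I-G^rG^{r\top})\le pd\,e^{-4L}.$$
Summing over at most $n$ blocks bounds the Kullback–Leibler divergence from the product law by $n^{-2}$. Pinsker's inequality finishes the proof. ∎

It therefore suffices to work under the product law, as we do for the rest of this appendix.

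**Lemma A.2.** *For a fixed unit vector $w$ and a block of length $N\ge pL$,*
$$\big\|\,\|(\widehat\Sigma-\Sigma)w\|_\infty\big\|_{\mathcal L}+\|w^\top\xi\|_{\mathcal L}\le C\sqrt{L/N},\qquad \|w^\top(\widehat\Sigma-\Sigma)w\|_{\mathcal L}\le C\sqrt{pL/N}.$$

*Proof.* For a standard Gaussian vector $g$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\|g^\top Mg-\operatorname{tr}M\|_{\mathcal L}\le C(\sqrt L\|M\|_F+L\|M\|).$$

Let $W=(w^\top x_t)_t$ over the block. By Lemma A.1, its covariance has norm at most $Cp$ and trace at most $\kappa N$. Let $U$ be $(x_{t,i})_t$ or $(\varepsilon_t)_t$. Its covariance has norm at most $C$. In the first case, this is because $U$ is a subvector of $(x_t,x_{t+p},x_{t+2p},\dots)$, whose covariance blocks decay geometrically.

Write $U=Pg$ and $W=Qg$. Then $\|P^\top Q\|_F\le C\sqrt N$ and $\|P^\top Q\|\le C\sqrt p$. Therefore
$$N^{-1}\|U^\top W-\mathbb EU^\top W\|_{\mathcal L}\le C\big(\sqrt{L/N}+L\sqrt p/N\big)\le C\sqrt{L/N}.$$
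Taking the maximum over $i$ costs a factor $(pd)^{1/L}\le e$. For the last claim, use $\|Q^\top Q\|_F\le C\sqrt{pN}$ and $\|Q^\top Q\|\le Cp$. ∎

We pass from moments to probabilities by Markov's inequality:
$$\mathbb P(|Z|>e^3\|Z\|_{\mathcal L})\le e^{-3L}.\tag{A.2}$$

Since $\|w-\Sigma w/\kappa\|\le\rho\|w\|$, the shortest-vector property of soft thresholding shows that every split satisfies
$$\|v\|\le\rho\|w\|,\qquad \|b\|_\infty\le\|(\widehat\Sigma-\Sigma)w\|_\infty/\kappa.\tag{A.3}$$

### A.2 The Bias Estimator

Define $E(F,b)=\max_I|F(b_I)-b_I^\top\theta^*|/\|b_I\|$, where $I$ ranges over dyadic windows and $0/0=0$.

**Lemma A.3.** *If $t\ge E(F,b)$, then $|\mathcal M_t(F,b)-b^\top\theta^*|\le14s_*t\|b\|_\infty$. Moreover,*
$$|\overline{\mathcal M}(F,b)-b^\top\theta^*|\le42\bar s\,\big(2E(F,b)+1/n\big)\|b\|_\infty.$$

*Proof.* Let $\Delta_I=|g_I-b_I^\top\theta^*|$. Since $\|b_I\|\le\|b\|_\infty\sqrt{|I|}$, the interval defining $g_I$ contains $b_I^\top\theta^*$. This has three consequences:

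- $\Delta_I\le2t\|b\|_\infty\sqrt{|I|}$ at every node.
- $\Delta_I=0$ at leaves outside the support of $\theta^*$.
- At an internal node, $\Delta_I$ is at most the sum of the errors of its children, since projecting onto an interval cannot increase the distance to a point of that interval.

The total error is therefore at most $2t\|b\|_\infty\sum\sqrt{|I|}$, with the sum over any dyadic cover of the support. A window of length $q$ is a union of dyadic windows with at most two of each length. Their square-root lengths sum to at most $2\sqrt q/(1-2^{-1/2})\le7\sqrt q$. This proves the first claim.

Let $t^*$ be the smallest grid point that is at least $E(F,b)$, so $t^*\le2E(F,b)+1/n$. By the first claim, $t^*$ passes the selection rule, so $\widehat t\le t^*$. Comparing $\mathcal M_{\widehat t}$ with $\mathcal M_{t^*}$ bounds the error by $(28+14)\bar s\,t^*\|b\|_\infty$. ∎

The next lemma is the key step. Every fixed direction is estimated as accurately as one coordinate, however many lags it involves.

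**Lemma A.4.** *If $c_0$ is small enough, then $\|F(w)-w^\top\theta^*\|_{\mathcal L}\le C\nu\|w\|$ for every fixed $w$.*

*Proof.* Let $e_{\ell,h}=\sup_{w\ne0}\|F_{\ell,h}(w)-w^\top\theta^*\|_{\mathcal L}/\|w\|$. This is at most $\kappa$ when $\ell=J+1$ or $h=0$. Otherwise, (4.1) and (4.2) give
$$F_{\ell,h}(w)-w^\top\theta^*=\frac{w^\top\xi_\ell}\kappa+\big[F_{\ell+1,h}(v)-v^\top\theta^*\big]+\big[\overline{\mathcal M}(F_{\ell+1,h-1},b)-b^\top\theta^*\big].$$

Condition on $B_\ell$. This fixes $v$ and $b$, while the maps $F_{\ell+1,\cdot}$ use only $B_{\ell+1},\dots,B_J$. The conditional $\mathcal L$-norm of $E(F_{\ell+1,h-1},b)$ is thus at most $(4pd)^{1/L}e_{\ell+1,h-1}\le6e_{\ell+1,h-1}$.

Apply Lemma A.3 and (A.3), and then integrate over $B_\ell$ using Lemma A.2. This gives
$$e_{\ell,h}\le C\sqrt{L/N_\ell}+\rho\,e_{\ell+1,h}+C\bar s\sqrt{L/N_\ell}\,\big(e_{\ell+1,h-1}+1/n\big).$$
Put $\chi=n^{-1/(2H)}$. By (A.1) and $J\le CL$, the last coefficient is at most $Cc_0\chi$. Choose $c_0$ so that it is at most $(1-\rho)\chi/2$. Then
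$$e_{\ell,h}\le C_1\ell\nu+\rho\,e_{\ell+1,h}+\tfrac12(1-\rho)\chi\,e_{\ell+1,h-1}.$$

Let $\bar\rho=(1+\rho)/2$, and define
$$a_\ell=C_1\nu\sum_{i\ge0}\bar\rho^{\,i}(\ell+i)+\kappa\bar\rho^{\,J+1-\ell},$$
so that $a_\ell=C_1\ell\nu+\bar\rho\,a_{\ell+1}$. Backward induction on $\ell$ yields $e_{\ell,h}\le a_\ell+\kappa\chi^h$. Since $\bar\rho^{\,J}\le n^{-1/2}$ and $\chi^H=n^{-1/2}$, we obtain $e_{1,H}\le C\nu$. ∎

### A.3 The Weights

**Lemma A.5.** *With probability at least $1-(K+J)e^{-3L}$,*
$$\|u-\Sigma m\|_\infty\le C\mu,\qquad \frac1{4\kappa}\le m^\top\Sigma m\le u^\top\Sigma^{-1}u+C\delta.$$

*Proof.* Each iterate is independent of the block applied to it. By Lemma A.2, (A.1) and (A.2), for large $C_0$ the following hold for all $r$ and $\ell$ with the stated probability:
$$\|(\widehat\Sigma'_r-\Sigma)w_r\|_\infty\le\mu\|w_r\|/\kappa,\qquad \|(\widehat\Sigma''_\ell-\Sigma)u_\ell\|_\infty\le C\ell\nu\|u_\ell\|.$$

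If $\|w_r\|\le\kappa$, the shortest-vector property gives
$$\|w_{r+1}\|\le\|w_r+\eta(u-\Sigma w_r)\|\le(1-\eta/\kappa)\|w_r\|+\eta\le\kappa.\tag{A.4}$$
So (A.4) holds for all $r$. It follows that $\|u_\ell\|\le\kappa^2\delta\rho^{\ell-1}$ and $\|m-\bar w\|\le C\delta$.

*Upper variance bound.* Square the first inequality in (A.4) and sum over $r$ to get
$$0\le2\eta\sum_{r\le K}(u^\top w_r-w_r^\top\Sigma w_r)+CK\eta^2.$$
By convexity,
$$\bar w^\top\Sigma\bar w\le u^\top\bar w+C\delta\le\tfrac12\bar w^\top\Sigma\bar w+\tfrac12u^\top\Sigma^{-1}u+C\delta.$$
Rearranging and using $\|m-\bar w\|\le C\delta$ gives the bound.

*Balance.* Each increment $w_{r+1}-w_r$ differs from $\eta(u-\Sigma w_r)$ by at most $2\eta\mu$ in $\ell_\infty$. Summing gives $\|u-\Sigma\bar w-u_1\|_\infty\le2\mu$. By (A.3),
$$\|u_\ell-u_{\ell+1}-\Sigma u_\ell/\kappa\|_\infty\le C\ell\nu\rho^{\ell-1}.$$
Summing over $\ell$, and using $\|u_{J+1}\|\le C/n$, gives $\|u-\Sigma m\|_\infty\le C\mu$.

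*Lower variance bound.* By (5.1), $u^\top\Sigma m\ge1-C\mu\sqrt p\ge1/2$. Cauchy–Schwarz gives $m^\top\Sigma m\ge1/(4\kappa)$. ∎

### A.4 Completion of the Proofs

*The remainder.* Let $b=u-\widehat\Sigma_0m$. The vector $m$ is independent of $B_0$, and $b$ is independent of $F$. Apply Lemmas A.2, A.4 and A.5 with (A.2), taking $C_0$ large. Outside an event of probability $(K+J+3)e^{-3L}\le e^{-2L}$,
$$\|b\|_\infty\le C\mu,\qquad E(F,b)\le\tau,\qquad \Big|\frac{m^\top\widehat\Sigma_0m}{m^\top\Sigma m}-1\Big|\le C\sqrt{\frac{pL}n}.\tag{A.5}$$
Since $m^\top\widehat z_0=(u-b)^\top\theta^*+m^\top\xi_0$, Lemma A.3 gives
$$|\widehat\psi-u^\top\theta^*-m^\top\xi_0|\le14s_*\tau\|b\|_\infty\le\frac{Cs_*L}{\delta^2n}=o(n^{-1/2}).\tag{A.6}$$

*The leading term.* Heyde and Brown (1970) prove the following for martingale differences $D_t$ with $\sum\mathbb ED_t^2=1$. The Kolmogorov distance between $\sum D_t$ and $N(0,1)$ is at most
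$$C\Big(\sum\mathbb ED_t^4+\mathbb E\Big|\sum\mathbb E[D_t^2\mid\mathcal F_{t-1}]-1\Big|^2\Big)^{1/5}.$$
Condition on a value of $m$ satisfying Lemma A.5, and take
$$D_t=\frac{(m^\top x_t)\,\varepsilon_t}{\sigma\sqrt{N_0\,m^\top\Sigma m}},\qquad t\in B_0.$$
The first term inside the bracket equals $9/N_0$. The second is at most $CpL/n$ by Lemma A.2. So $\sum D_t$ is asymptotically standard normal.

*The noise level.* By Lemma A.4 and (A.2), $\max_i|F(e_i)-\theta_i^*|\le\tau$ with probability tending to one. On that event,
$$\|\check\theta-\theta^*\|^2\le4s_0\tau^2\le C\sqrt{\frac pn}\cdot\frac{s_*L}{\delta\sqrt n}\to0.$$
Because $\check\theta$ is independent of $B_0$, the quantity $(\check\theta-\theta^*)^\top\widehat\Sigma_0(\check\theta-\theta^*)$ has conditional mean at most $\kappa\|\check\theta-\theta^*\|^2$. The triangle inequality and the law of large numbers for $\varepsilon_t^2$ then give $\widehat\sigma/\sigma\to1$ in probability.

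Slutsky's theorem with (A.5) and (A.6) proves asymptotic normality. Lemma A.5 and $N_0\ge(1-4\delta)n$ give the variance bound. This proves Theorem 5.3, and Corollary 5.4 is immediate.

*Proof of Corollary 5.5.* The conclusions of Lemma A.5, (A.5) and (A.6) hold for all $u\in\mathcal U$ outside probability $2pd\,e^{-2L}\to0$. Given $m$, the Gaussian exponential martingale yields, for fixed $V,x>0$,
$$\mathbb P\Big(\Big|\sum_{B_0}(m^\top x_t)\varepsilon_t\Big|>\sigma x\sqrt V,\ \sum_{B_0}(m^\top x_t)^2\le V\Big)\le2e^{-x^2/2}.$$
Take $V=(1+\epsilon)N_0\,m^\top\Sigma m$ and $x^2=2\log(2|\mathcal U|/\alpha)$, and sum over $u$. The gap between $\sqrt{1+\epsilon}$ and $1+\epsilon$ absorbs the remainder and the error in the standard errors. ∎

## B Proof of Theorem 5.6

Let $P_0$ be standard Gaussian white noise, under which $\psi=0$. Put $\omega=(n/(qL))^{1/4}$, which tends to infinity. We construct a prior on $\mathcal P(k,q)$ with two properties. Its mixture law is within total variation $o(1)$ of $P_0$. On its support $\psi=-\Delta$, where, for a constant $c>0$ depending only on $\gamma$,
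$$\sqrt n\,\Delta\ge c\min(R_n,\omega).\tag{B.1}$$

This suffices. If $R_n\to\infty$, a $\sqrt n$-consistent estimator would distinguish the mixture from $P_0$. If $R_n\not\to0$, uniform normality would make both $\widehat\psi/\widehat{\mathrm{se}}$ and $(\widehat\psi+\Delta)/\widehat{\mathrm{se}}$ asymptotically standard normal under $P_0$. Their difference is positive and, along a subsequence, bounded away from zero in probability. The expectations of their arctangents then cannot share a limit, a contradiction.

### B.1 The Models

Let $\zeta_t$, $W_t$ and $X_{t,3},\dots,X_{t,d}$ be independent standard white noises. Draw $S\subset\{3,\dots,d\}$ uniformly with $|S|=k'=k-2$. For $g\in S$, let $c_g(z)$ be a polynomial with coefficients $\pm\beta/\sqrt{q-1}$ on $z,\dots,z^{q-1}$. Let $a(z)$ be a real polynomial of degree at most $q-2$ with no zeros in the closed unit disk and $a_0=a(0)>0$. With $\mathsf B$ the backshift, define
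$$a(\mathsf B)V_t=\sum_{g\in S}c_g(\mathsf B)X_{t,g}+\zeta_t,\qquad X_{t,1}=\frac{V_t+W_t}{\sqrt2},\qquad X_{t,2}=\frac{V_{t-1}-W_{t-1}}{\sqrt2}.$$

Write $V_t=\pi_t+\zeta_t/a_0$, where
$$\pi_t=\big(1-a(\mathsf B)/a_0\big)V_t+a_0^{-1}\sum_{g\in S}c_g(\mathsf B)X_{t,g}.$$
With $\vartheta=(1-a_0^2)/(1+a_0^2)$,
$$X_{t,2}=\vartheta X_{t-1,1}+\frac{1-\vartheta}{\sqrt2}\,\pi_{t-1}+\frac{(1-\vartheta)\zeta_{t-1}/a_0-(1+\vartheta)W_{t-1}}{\sqrt2}.$$
The last term is uncorrelated with $\zeta_{t-1}/a_0+W_{t-1}$, and hence independent of $X_{t-1},X_{t-2},\dots$.

Substituting $V_s=(X_{s,1}+X_{s+1,2})/\sqrt2$ turns this into an autoregressive equation involving $q$ lags of $k$ series. Series 1 also has an equation of order at most $q$, once $X_{t,2}$ in $\pi_t$ is replaced by the equation above. So $X$ is a VAR($q$), and reading off coefficients gives
$$\theta^*_{1,1}=\frac{1-a_0^2}{1+a_0^2},\qquad \sum_{\ell\le q}\theta^*_{1,\ell}=\frac{1-a_0a(1)}{1+a_0^2}.\tag{B.2}$$

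Normalize spectral densities so that white noise has density $\mathbf I$. The spectral density of $(V,X_3,\dots,X_d)$ has first diagonal entry $(1+\sum_g|c_g|^2)/|a|^2$, cross entries $c_g/a$, and remaining block $\mathbf I$. The map from $(V,W)$ to the first two series is unitary at every frequency. In both constructions below the spectrum lies in $[1/2,2]$, so Assumption 5.2 holds with $\kappa=2$.

### B.2 The Second Moment

Put $M=T+1\le2n$. The data are a function of $(V_t)_{0\le t\le T}$, the array $(X_{t,g})_{-q\le t\le T,\,g\ge3}$, and the independent noise $W$. Let $\Gamma$ be the cross-covariance matrix of the first two, and set
$$Q_\Gamma=N\left(0,\begin{pmatrix}\mathbf I&\Gamma\\ \Gamma^\top&\mathbf I\end{pmatrix}\right).$$
If $\|\Gamma\|,\|\Gamma'\|\le1/2$, Gaussian integration and the power series of $\log\det$ give
$$\int\frac{dQ_\Gamma\,dQ_{\Gamma'}}{dQ_0}=\det(\mathbf I-\Gamma\Gamma'^\top)^{-1}\le\exp\big(\operatorname{tr}\Gamma\Gamma'^\top+\|\Gamma\Gamma'^\top\|_F^2\big).\tag{B.3}$$

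For independent draws from the prior, let $N=|S\cap S'|$. The hypergeometric moment generating function is bounded by the binomial one (Hoeffding, 1963), so
$$\mathbb Ee^{xN}\le\exp\big(k^2e^x/(d-2)\big),\qquad x\ge0.$$
Our assumptions give $k^2/d\le d^{-\gamma/(2+\gamma)}$ and $L\le(1+1/\gamma)\log d$. Hence there is $c_2=c_2(\gamma)>0$ with
$$\mathbb E\,e^{c_2LN}\to1.\tag{B.4}$$
If the expectation of (B.3) is at most $1+o(1)$, the mixture of the $Q_\Gamma$ converges to $Q_0$ in $\chi^2$ divergence, and so in total variation. Below, $c_1>0$ is small compared with $c_2$.

### B.3 The Cumulative Effect

Take all signs positive, so that $c_g=c$ for a single polynomial $c$, and set
$$\beta^2=\min\{c_1L/n,\ 1/(4kq)\}.$$
Then $k'|c|^2\le1/4$ on the unit circle.

By the Fejér–Riesz theorem, a positive even trigonometric polynomial is the squared modulus of a real polynomial of the same degree with no zeros in the closed disk. Choose $a$ in this way with $|a|^2=1+k'|c|^2$. Then $V$ is exactly white, so the law in Section B.2 is exactly $Q_\Gamma$, and $\|\Gamma\|\le1/2$. Since $\log a_0^2$ is the average of $\log|a|^2$ over the circle, $1\le a_0^2\le5/4$.

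Each $g\in S$ contributes the same block $\Gamma_0$ to $\Gamma$. Because $|a|\ge1$, we have $\|\Gamma_0\|_F^2\le M\beta^2$. The matrix $\Gamma\Gamma'^\top=N\Gamma_0\Gamma_0^\top$ is positive semidefinite with norm at most $1/4$. So the exponent in (B.3) is at most $2NM\beta^2\le4c_1LN$, and (B.4) applies.

Finally, $a(1)^2=1+k'(q-1)\beta^2$. By (B.2),
$$\Delta\ge\frac{k'(q-1)\beta^2}{7\sqrt q},$$
which gives (B.1).

### B.4 A Single Coefficient

Take independent uniform signs, and set
$$\beta^2=\min\{c_1\sqrt{qL}/n,\ \omega/(k\sqrt n)\},\qquad v=k'\beta^2,\qquad a\equiv\sqrt{1+v}.$$
By (B.2), $\Delta=v/(2+v)$, which gives (B.1). We also have
$$v\sqrt{qL}\le1/\omega,\qquad Mv\beta^2\le2c_1/\omega.\tag{B.5}$$

The Salem–Zygmund inequality (Kahane, 1985, Chapter 6) states that $\sup_{|z|=1}|c_g(z)|^2\le C\beta^2(x+\log q)$ with probability at least $1-e^{-x}$. So the event
$$\mathcal G=\Big\{\sup_{|z|=1}|c_g|^2\le CL\beta^2\text{ for all }g\in S\Big\}$$
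has probability tending to one. Condition the prior on $\mathcal G$. Since also $|c_g|^2\le q\beta^2$,
$$\|\Gamma\|^2\le\sup_{|z|=1}\sum_g|c_g|^2\le C\min(L,q)\,v\le C/\omega.$$
In particular, the spectral density tends uniformly to $\mathbf I$.

The covariance of $(V_t)_{0\le t\le T}$ has unit diagonal. Averaging over the signs gives
$$\mathbb E\|\mathrm{Cov}(V)-\mathbf I\|_F^2\le Mk'\beta^4/\mathbb P(\mathcal G)\to0.$$
By Pinsker's inequality, centered Gaussian laws with spectra in $[1/2,2]$ differ in total variation by at most a constant times the Frobenius distance of their covariances. We may therefore replace each law by $Q_\Gamma$.

Only common series contribute to $\Gamma\Gamma'^\top$. By (B.5),
$$\|\Gamma\Gamma'^\top\|_F^2\le CLv\cdot NM\beta^2\le CLN/\omega.$$
Insert this in (B.3), and then remove the conditioning at the cost of a factor $\mathbb P(\mathcal G)^{-2}$. Given $S$ and $S'$, the trace of $\Gamma\Gamma'^\top$ is a sum of $N(q-1)$ independent signs, each multiplied by $M\beta^2/(a_0^2(q-1))$. Hence
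$$\mathbb E\big[e^{\operatorname{tr}\Gamma\Gamma'^\top}\mid S,S'\big]\le\exp\Big(\frac{NM^2\beta^4}{2(q-1)}\Big)\le e^{4c_1^2LN}.$$
Now (B.4) completes the proof. ∎

## C Proof of Proposition 5.7

*The model.* Let $r=\lceil n^{3/5}\rceil$. Let $Z_{t,1},\dots,Z_{t,r}$ be independent unit-variance AR(1) series with coefficient $1/2$. Let $\varepsilon_t$ and $\varepsilon'_t$ be further independent standard white noises, and put $U_t=(\varepsilon_{t-1}+\varepsilon_t')/\sqrt2$. Define
$$X_{t,1}=U_t+\varepsilon_t+r^{-1/2}\sum_{g\le r}Z_{t,g},\qquad X_{t,2}=\varepsilon_t,\qquad X_{t,g+2}=Z_{t,g}.$$
The remaining series are independent white noises. This is a VAR(1) whose stationary and innovation covariances are well conditioned, so Assumption 5.2 holds. The response $X_{t,2}$ has $\theta^*=0$ and $\sigma=1$. By Lemma A.2, $\|\widehat z\|_\infty<\lambda$ with probability tending to one, and then the Lasso is zero.

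*The weights.* Let $S=\{1,\dots,r+2\}$. Let $R$ be the identity matrix with its first row replaced by $(1,-1,-r^{-1/2},\dots,-r^{-1/2})$. Then $Rx_{t,S}=(U_{t-1},\varepsilon_{t-1},Z_{t-1})$ has covariance $\mathbf I$. Write its sample covariance as $\mathbf I+E$. The Hanson–Wright inequality and a net of the sphere give $\|E\|=O_P(\sqrt{r/n})=O_P(n^{-1/5})$.

Put $\varsigma=(1,-1,\dots,-1)^\top$ and $a=R(e_1-\mu\varsigma)$. Then $a_i=\mu$ for $i\ge2$, and $\|a-e_1\|=O(n^{-1/5}\sqrt L)$. Define
$$\tilde m=(\mathbf I+E)^{-1}a,\qquad m^\circ_S=R^\top\tilde m,\qquad m^\circ_{S^c}=0.$$
By construction $(\widehat\Sigma m^\circ)_S=e_1-\mu\varsigma$, and $m^{\circ\top}\widehat\Sigma m^\circ\to1$ in probability.

Lemma A.2, applied to the transformed process, gives $\|Ea\|_\infty=O_P(\sqrt{L/n})$. Expanding the inverse shows that $\tilde m_1\to1$ in probability and
$$\max_{i\ge2}|\tilde m_i|=O_P(n^{-2/5})=o_P(r^{-1/2}).$$
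Thus $m_S^\circ$ has signs $\varsigma$ with probability tending to one. Given the series in $S$, the other coordinates of $\widehat\Sigma m^\circ$ are centered Gaussians with variance $(1+o_P(1))/n$. They are all at most $\mu$ in absolute value with probability tending to one, and then $m^\circ$ is feasible.

On these events, every feasible $m$ satisfies
$$m^{\circ\top}\widehat\Sigma m\ge m_1^\circ-\mu\|m^\circ\|_1=m^{\circ\top}\widehat\Sigma m^\circ.$$
Consequently,
$$m^\top\widehat\Sigma m\ge m^{\circ\top}\widehat\Sigma m^\circ+(m-m^\circ)^\top\widehat\Sigma(m-m^\circ).$$
Every minimizer therefore has the same values $m^\top x_t$ as $m^\circ$, and gives the same statistic.

*The bias.* Let $\tilde\xi=R\widehat z_S$. Then $\|\tilde\xi\|=O_P(n^{-1/5})$ and $a^\top\tilde\xi=O_P(n^{-1/2})$. Estimator (3.1) equals
$$a^\top(\mathbf I+E)^{-1}\tilde\xi=-e_1^\top E\tilde\xi+O_P(n^{-1/2}),$$
because the remaining terms are $O_P(n^{-3/5}\sqrt L)$. Up to $O_P(1/n)$,
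$$e_1^\top E\tilde\xi=\sum_{g\le r}\Big(\frac1n\sum_sU_{s-1}Z_{s-1,g}\Big)\Big(\frac1n\sum_tZ_{t-1,g}\varepsilon_t\Big).$$

Given $\varepsilon$ and $\varepsilon'$, the $r$ summands are independent and identically distributed. Their variance is $O_P(n^{-2})$ and their mean is
$$\frac1{n^2}\sum_{s,t}2^{-|s-t|}U_{s-1}\varepsilon_t=\frac{1+o_P(1)}{4\sqrt2\,n}.$$
Indeed, only the terms with $t=s-2$ have nonzero expectation, and the double sum is a Gaussian quadratic form with variance $O(n)$.

The standardized estimator is therefore $-(1+o_P(1))\,n^{1/10}/(4\sqrt2)$, which tends to $-\infty$. ∎
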